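\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Cost of Misspecification in \\Bandit Optimization with Isotropic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit optimization of a function on $[0,1]^d$ that lies within uniform distance $\eps$ of a ball in a reproducing kernel Hilbert space (RKHS). Existing regret bounds multiply $n\eps$ by a factor that grows with the horizon $n$. For every isotropic kernel with a nonincreasing spectral density, we prove that the minimax regret is $2n\eps+\Theta(\Psi_n(\eps))$, uniformly in $n$ and $\eps$, where $\Psi_n$ is an explicit functional of the spectrum. There is no logarithmic gap in either term. The second term has a phase transition: once $\eps$ exceeds the well-specified accuracy, its exponent in $n$ cannot fall below $\frac{d+2}{d+4}$, however smooth the kernel is. We evaluate it for the Mat\'ern, square-exponential, rational-quadratic, $\gamma$-exponential and piecewise-polynomial kernels, and for all Besov balls that embed in a H\"older space. This gives a sharp form of the reduction from kernel bandits to smooth-function bandits suggested by Lee and Javidi. The Mat\'ern RKHS and the H\"older--Zygmund space containing it have the same rate at every $\eps$ if and only if $\nu\ne2$. The upper bounds come from one algorithm that combines global polynomial elimination with a local second-order search.
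\end{abstract}

\section{Introduction}
A learner wants to maximize an unknown continuous function $f$ on $\mathcal X=[0,1]^d$. In round $t$ it chooses a point $x_t$ and observes $f(x_t)+\eta_t$, where $\eta_t$ is noise. Its cumulative regret is
\[\cR_n=\sum_{t=1}^n\Big(\max_{\mathcal X}f-f(x_t)\Big).\]

Lee and Javidi \citep{LJ} compare two models for $f$. The first is a ball in the RKHS of an isotropic kernel, which leads to global regression. The second is a H\"older or Besov ball, which leads to local approximation. They show that the Fourier decay of the kernel controls both, and they suggest that the first problem may reduce to the second in general. They also ask for a hybrid algorithm that makes better use of both kinds of approximation.

The two kinds of method seem furthest apart when the model is slightly wrong. Suppose that $f$ is only within distance $\eps$ of the model. Local polynomial methods pay a multiple of $\eps$ that is controlled by their degree. Global regression can collect error from the whole domain, and its guarantees multiply $\eps$ by the square root of the information gain. For analytic kernels even the local degree must grow with $n$. So it is not clear that a learner can use all the regularity of a kernel and remain stable.

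We show that it can, and we determine the price. The regret due to misspecification is $2n\eps$, plus a remainder that we identify up to constant factors. The remainder reveals a second reduction. Misspecification can erase all of a peak except its tip, and the tip of a smooth peak is a paraboloid. As a result, for the smoother kernels of \citep{LJ} the remainder is the regret of a bandit problem with smoothness exactly two. The kernel determines only the curvature of that problem.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} summarizes the results. Section~\ref{sec:spectrum} extracts what we need from the spectrum. Sections~\ref{sec:global} and~\ref{sec:local} treat the global and local parts of the problem, and Section~\ref{sec:alg} combines them into the algorithm and the regret bounds. Section~\ref{sec:discussion} discusses consequences and limitations. Longer proofs are in the appendices.

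\subsection{Preliminaries}
\label{sec:prelim}
\begin{itemize}
\item For a class $\cF$ of functions on $\R^d$ and $\eps\in[0,1]$, let $\cF^\eps$ be the set of continuous $f:\mathcal X\to\R$ with $\max_{\mathcal X}|f-g|\le\eps$ for some $g\in\cF$. The minimax regret and the \emph{excess regret} are
\[\cR_n^*(\cF,\eps)=\inf_{\text{algorithms}}\ \sup_{f\in\cF^\eps}\E\cR_n,\qquad \cE_n(\cF,\eps)=\cR_n^*(\cF,\eps)-2n\eps.\]
Algorithms may be randomized and may know $n$.
\item A continuous stationary kernel is written $k(x)=\int e^{i\omega\cdot x}d\mu(\omega)$. The ball of radius $B$ in its RKHS, denoted $\mathcal H_k(B)$, consists of the real functions $\int e^{i\omega\cdot x}a(\omega)\,d\mu(\omega)$ with $\int|a|^2d\mu\le B^2$. We write $k_\nu$, $k_{\rm SE}$ and $k_{\rm RQ}$ for the Mat\'ern, square-exponential and rational-quadratic kernels.
\item For $1\le p,q\le\infty$ and $s>d/p$, the Besov ball $\mathcal B^s_{p,q}(B)$ consists of the sums $\sum_{j\ge0}g_j$ in which $g_j$ has Fourier support in $\{\|\omega\|\le2^j\}$ and $\|(2^{js}\|g_j\|_{L^p})_j\|_{\ell^q}\le B$. This is one of the standard equivalent norms \citep{Nik}. The H\"older--Zygmund space is $\mathcal C^\nu=\mathcal B^\nu_{\infty,\infty}$.
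\item $\cP_N$ is the space of real polynomials of total degree at most $N$ in $d$ variables. For a positive function $w$ we put $w\cP_N=\{wP:P\in\cP_N\}$. Hessians are measured in operator norm.
\item The letters $c,C$ denote positive constants that may change between lines. Unless stated otherwise, they and the constants in $\Theta(\cdot)$ and $\asymp$ may depend on $d$, the noise level and the class. They never depend on $n$ or $\eps$.
\end{itemize}

\subsection{Bandit Optimization}
\label{sec:related}
For $\eps=0$, kernel algorithms attain regret $\tilde{\mathcal O}(\sqrt{n\gamma_n})$ \citep{Valko,Camilleri}, where $\gamma_n$ is the maximum information gain \citep{Srinivas} and $\tilde{\mathcal O}$ hides logarithms. Lower bounds for particular kernels appear in \citep{Scarlett,Iwazaki,LJ}. Ma and Scarlett \citep{MS} prove a general lower bound and obtain the exact order for Mat\'ern kernels with $\nu<2$. Their bounds leave a factor $\sqrt{\log n}$ for $\nu\ge2$ and for $k_{\rm SE}$ and $k_{\rm RQ}$. H\"older and Besov classes are studied in \citep{Liu,Singh}, and LP-GP-UCB \citep{LSJ} combines Gaussian process and local polynomial estimates.

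For $\eps>0$, linear bandits in dimension $D$ can force an error of order $\sqrt D\,\eps$, up to logarithms \citep{Du,LSW}. The kernel bounds of Bogunovic and Krause \citep{BK} contain the corresponding term $\sqrt{\gamma_n}\,n\eps$. The closest result to ours is due to Maran and Szepesv\'ari \citep{Maran}. They prove $\tilde{\mathcal O}(\sqrt{n\gamma_n}+n\eps)$ by domain splitting, under assumptions on the eigenvalues and eigenfunctions on subdomains. We remove the logarithms, identify the coefficient of $n\eps$, and determine the remainder. We know of no earlier lower bound that exhibits the dependence of this remainder on $\eps$.

Our tools have several precedents. The designs of Section~\ref{sec:global} are related to those of Kiefer and Wolfowitz \citep{KW} and to Forster's rescaling \citep{Forster}. Multiplying two reproducing kernels to obtain an operator that is bounded in the uniform norm is the idea behind de la Vall\'ee Poussin means. Norming sets for $\cP_N$ are constructed with $\mathcal O(N^d)$ points on convex bodies in \citep{DP}, and with $\mathcal O((N\log N)^d)$ points on general compact sets in \citep{BBCL}. We need a weighted version on arbitrary finite sets, which we prove. The gain of $m^{-2}$ from oversampling by a factor $m$ goes back to Ehlich and Zeller \citep{EZ}. Our lower bound uses the usual averaging over a hidden location, as in \citep{Scarlett,MS}. Polynomial peaks were used for $k_{\rm SE}$ on the sphere in \citep{Iwazaki}.

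\subsection{Overview of Results}
\label{sec:overview}
\begin{table}[ht]
\centering
\caption{The minimax regret is $2n\eps$ plus the excess below, up to constant factors in the excess, for all $n\ge1$ and $\eps\in[0,1]$.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\toprule
\textbf{Space} & \textbf{Excess regret}\\
\midrule
$k_\nu$ and $\mathcal C^\nu$, $\nu<2$ & $n^{\frac{\nu+d}{2\nu+d}}$\\
$k_\nu$, $\nu=2$ & $n^{\frac{d+2}{d+4}}\,\ell^{\frac{d}{2(d+4)}}$\\
$\mathcal C^\nu$, $\nu=2$ & $n^{\frac{d+2}{d+4}}\,\ell^{\frac{d}{d+4}}$\\
$k_\nu$ and $\mathcal C^\nu$, $\nu>2$ & $n^{\frac{\nu+d}{2\nu+d}}+n^{\frac{d+2}{d+4}}\big(\eps^{1-2/\nu}\big)^{\frac{d}{d+4}}$\\
$k_{\rm SE}$ and $k_{\rm RQ}$ & $\sqrt{n\,\lambda(1/n)^d}+n^{\frac{d+2}{d+4}}\big(\eps\lambda(\eps)^2\big)^{\frac{d}{d+4}}$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.92\linewidth}\footnotesize
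Here $\ell=\log(2+\eps n^{2/(d+4)})$. For $k_{\rm RQ}$, $\lambda(\eps)=\log(e/\eps)$. For $k_{\rm SE}$, $\lambda(\eps)=\log(e/\eps)/\log(e\log(e/\eps))$. We read $\eps\lambda(\eps)^2$ as $0$ at $\eps=0$. The $\gamma$-exponential kernel with $\gamma<2$ has the Mat\'ern rate with $\nu=\gamma/2$. The piecewise-polynomial kernel of order $q$, with $q\ge1$ if $d\le2$, has the Mat\'ern rate with $\nu=q+\frac12$.
\end{minipage}
\end{table}

\begin{assumption}
\label{ass:main}
We assume the following.
\begin{itemize}
\item The spectral measure $\mu$ is nonzero and has a density that is a nonincreasing function of $\|\omega\|$.
\item The noise is i.i.d.\ with $\E e^{t\eta}\le e^{\sigma^2t^2/2}$ for all $t\in\R$, where $\sigma>0$. In lower bounds it is $N(0,\sigma^2)$.
\end{itemize}
\end{assumption}
The first condition is needed only for lower bounds. It holds for scale mixtures of Gaussians, which include the Mat\'ern, square-exponential, rational-quadratic and $\gamma$-exponential kernels. Our results are as follows.
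\begin{itemize}
\item We determine the excess regret of every such kernel, up to constant factors, by one spectral formula (Theorem~\ref{thm:kernel}). The case $\eps=0$ also closes the gaps for $k_\nu$, $k_{\rm SE}$ and $k_{\rm RQ}$ mentioned above.
\item Without knowing $\eps$, one algorithm has regret at most $(2+\theta)n\eps$ plus a constant multiple of the well-specified minimax regret, for any fixed $\theta>0$ (Corollary~\ref{cor:unknown}).
\item We obtain the rates in Table~\ref{tab:rates} (Theorem~\ref{thm:rates}). For fixed $\eps>0$, the kernels $k_{\rm SE}$, $k_{\rm RQ}$ and $k_\nu$ with $\nu>2$ all have excess $\Theta(n^{(d+2)/(d+4)})$. For Besov balls the rate depends only on $s-d/p$, except when $s-d/p=2$. There it also depends on $q$.
\item All upper bounds follow from an inequality that involves no kernel and holds on every finite action set in the cube (Theorem~\ref{thm:oracle}).
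\end{itemize}

\section{Main Results}

\subsection{Kernel Spectrum Analysis}
\label{sec:spectrum}
We use two integer resolutions $1\le N\le M$. The learner fits global polynomials of degree about $N$ and searches locally at scale $1/M$. Define
\[\phi_{N,M}(r)=\min\{1,r/M\}^2\,\min\{1,r/N\}^N,\qquad E(N,M)^2=\int\phi_{N,M}(\|\omega\|)^2\,d\mu(\omega),\]
and
\begin{equation}
\label{eq:Psi}
\psi_\eps(M)=\min_{N\le M}\Big\{\frac{\eps N^2}{M^2}+E(N,M)\Big\},\qquad
\Psi_n(\eps)=\min_{M\ge1}\Big\{\sqrt{nM^d}+n\psi_\eps(M)\Big\}.
\end{equation}
The first proposition splits an RKHS function into a polynomial, a part with bounded curvature, and a small remainder.

\begin{proposition}[Spectral Decomposition]
\label{prop:decomp}
Let $k$ be any continuous stationary kernel, let $N\le M$, and put $N'=\lceil5\sqrt d\,N\rceil$. Every $g\in\mathcal H_k(B)$ can be written on $\mathcal X$ as $g=P+u+b$, where $P\in\cP_{N'}$ and
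\[|b|\le BE(N,M),\qquad |u|\le B\frac{M^2}{N^2}E(N,M),\qquad\|\nabla^2u\|\le BM^2E(N,M).\]
\end{proposition}

For the converse we need functions whose maximum is hard to find. Let $\beta>0$. Call a continuous function $g$ an \emph{$(M,\beta)$-peak at level $\eps$} if one of the following holds on $[-1,1]^d$.
\begin{enumerate}[label=(\roman*)]
\item $|g|\le g(0)=\beta$ and $\int_{[-1,1]^d}g^2\le C_0\beta^2M^{-d}$.
\item $|g|\le g(0)\le\eps$, and $g(x)\le g(0)-\beta$ whenever $\|x\|\ge1/M$.
\end{enumerate}
Here $C_0\ge2^d$ is a sufficiently large constant depending only on $d$. A peak of type (i) is narrow. A peak of type (ii) may be wide, but it is low enough for misspecification to hide everything except its tip.

\begin{proposition}[Peaks in an Isotropic RKHS]
\label{prop:peaks}
Under Assumption~\ref{ass:main}, for every $M\ge1$ and $\eps\in[0,1]$, the ball $\mathcal H_k(B)$ contains an $(M,\beta)$-peak at level $\eps$ with $\beta\ge c\,\psi_\eps(M)$.
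\end{proposition}
Both propositions are proved in Appendix~\ref{app:spectrum}.

\subsection{Global Structure via Balanced Designs}
\label{sec:global}
An elimination algorithm must estimate $f$ from samples in the set of surviving actions, and this set can have any shape. The next result provides a stable estimator on every finite set.

\begin{proposition}[Balanced Designs]
\label{prop:design}
Let $A\subset\R^d$ be finite and nonempty, and let $N\ge1$. There are a measure $\rho$ on $A$ with positive masses and $\rho(A)\le(N+1)^d$, and a positive function $w$ on $A$, with the following properties. Let $G$ and $K$ be the reproducing kernels of $w\cP_N$ and $w\cP_{2N}$ in $L^2(\rho)$. Then, with $C$ depending only on $d$:
\begin{enumerate}[label=(\alph*)]
\item $G(x,x)=1$, $|G(x,y)|\le1$ and $\int G(x,y)^2d\rho(y)=1$.
\item $K(x,x)\le C$ and $\int|K(x,y)G(x,y)|\,d\rho(y)\le C$. Moreover, for $P\in\cP_N$,
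\[P(x)=\int K(x,y)G(x,y)P(y)\,d\rho(y).\]
\item $\max_Av^2\le C\int v^2d\rho$ for all $v\in w^2\cP_{2N}$.
\item $A$ can be divided into at most $CN^d$ cells so that $|G(x,y)|\ge\frac12$ whenever $x$ and $y$ share a cell.
\end{enumerate}
\end{proposition}
Part (b) reproduces polynomials with weights of bounded total mass, so it enlarges misspecification by only a constant factor. The function $G(x,\cdot)$ acts as a window around $x$. Part (c) will control the noise throughout the window around the maximizer, without a union bound.

\begin{proposition}[Weighted Norming Sets]
\label{prop:norming}
For every finite $A\subset\R^d$, positive function $W$ on $A$ and integer $L\ge1$, there is a set $\cN(A,W,L)\subseteq A$ of at most $CL^d$ points such that
\[\max_A|Q|\le C_1\max_{\cN(A,W,L)}|Q|\qquad\text{for all }Q\in W\cP_L.\]
The constants $C$ and $C_1\ge1$ depend only on $d$.
\end{proposition}
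The proofs are in Appendix~\ref{app:design}. We fix once and for all a design, a partition into cells and a norming set for each choice of the arguments. We put $\cN(\emptyset,W,L)=\emptyset$.

\textit{Proof Outline:} On every set, multiplying the degree by $t$ multiplies the dimension of the polynomials by at most $t^d$. A fixed point argument turns this inequality between dimensions into a pointwise inequality between reproducing kernels.

\subsection{Local Structure via Second-Order Peaks}
\label{sec:local}
Suppose that elimination has reduced the gaps to about $\Lambda$ inside the window around the maximizer. A norming set of $m$ times the degree then contains a point whose gap is about $\Lambda/m^2$.

\begin{proposition}[Local Refinement]
\label{prop:local}
Let $g=P+u$ with $P\in\cP_N$, $u\in C^2(\mathcal X)$ and $\|\nabla^2u\|\le UN^2$. Let $A\subset\mathcal X$ be finite, and let $x^*$ maximize $g$ on $A$. Suppose that $w>0$ and that some $G_*\in w\cP_N$ satisfies
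\[G_*(x^*)=1,\qquad|G_*|\le1,\qquad|G_*|\,\big(g(x^*)-g\big)\le\Lambda\quad\text{on }A.\]
Then for every integer $m\ge1$ some $y\in\cN(A,w^m,7mN)$ has
\[g(x^*)-g(y)\le C(\Lambda+U)/m^2,\]
where $C$ depends only on $d$.
\end{proposition}

In the other direction, peaks force excess regret.

\begin{proposition}[Lower Bound from Peaks]
\label{prop:lower}
Let $\cF$ be invariant under translations and under multiplication by numbers in $[0,1]$. Let $\psi_\eps(M)$ be any bounded function with $\inf_\eps\psi_\eps(M)>0$ for each $M$. Suppose that for all $M$ and $\eps$, the class $\cF$ contains an $(M,\beta)$-peak at level $\eps$ with $\beta\ge c\,\psi_\eps(M)$. Then, for Gaussian noise,
\[\cE_n(\cF,\eps)\ge c'\min_{M\ge1}\big\{\sqrt{nM^d}+n\psi_\eps(M)\big\},\]
where $c'>0$ does not depend on $n$ or $\eps$.
\end{proposition}
Both proofs are in Appendix~\ref{app:local}.

\subsection{Global-Local Optimization under Misspecification}
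\label{sec:alg}

\subsubsection{Algorithm Overview}
The inputs are a finite set $X\subset\mathcal X$, the horizon $n$, a degree $N$ and an oversampling factor $m$. Put
\[\tau_*=m^2\sqrt{(mN)^d/n},\qquad J=\max\{0,\lfloor\log_2(1/\tau_*)\rfloor\},\]
and for $0\le j\le J$ put
\[\tau_j=2^{J-j}\tau_*,\quad \Gamma_j=2^{2(J-j)/3},\quad n_j=\lceil n/\Gamma_j^2\rceil,\quad T_j=\lceil N^d\Gamma_j/\tau_j^2\rceil.\]

The algorithm maintains an active set and an incumbent action. It uses the multi-armed bandit algorithm MOSS \citep{AB} as a subroutine. In phase $0$ it runs MOSS on $\cN(X,1,7mN)$ for $n_0$ rounds. It lets $z_0$ be the action played in a uniformly random one of these rounds, and it sets $A_1=X$.

In phase $j=1,\dots,J$, write $z=z_{j-1}$. Let $\rho,w,G,K$ and the cells be those of Proposition~\ref{prop:design} for $A_j$. To \emph{probe} $x$ means to play $x$ and then $z$, and to record the first observation minus the second. The phase has four steps.
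\begin{enumerate}
\item \textbf{Estimate.} Draw $T_j$ independent points $x_t$ from $\rho/\rho(A_j)$ and probe them, with outcomes $Y_t$. Put
\[\hat h(x)=\frac{\rho(A_j)}{T_j}\sum_{t=1}^{T_j}K(x,x_t)G(x,x_t)Y_t.\]
\item \textbf{Eliminate.} Put $A_j'=\{x\in A_j:\hat h(x)\ge-\tau_j\}$.
\item \textbf{Prune.} Start with $S_1=A_j'\cup\{z\}$ and give every cell the score $0$. For $t=1,\dots,T_j$, draw a point from the normalized balanced design of $S_t$ and probe it, with outcome $Y$. If the point is not $z$, add $-Y-3\tau_j$ to the score of its cell. If that score now exceeds $\Gamma_j/\tau_j$, delete all points of the cell other than $z$. Call the remaining set $S_{t+1}$. Finally, choose $A_{j+1}$ uniformly from the list $S_1,\dots,S_{T_j}$.
\item \textbf{Refine.} Run MOSS on $\cN(A_j',w^m,7mN)\cup\{z\}$ for $n_j$ rounds. Let $z_j$ be the action played in a uniformly random one of these rounds.
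\end{enumerate}
The cells in Step 3 are always those of $A_j$. Since $n_J=n$, the schedule has at least $n$ rounds, and the algorithm stops after round $n$.

Step 2 uses no union bound, so some bad actions survive it. Step 3 keeps the next design from concentrating on them. Step 4 compares actions by their actual rewards. This protects the incumbent after $\tau_j$ falls below the misspecification level, when the polynomial estimates are no longer reliable.

\subsubsection{Regret Analysis}

\begin{theorem}[Regret for Approximately Polynomial Rewards]
\label{thm:oracle}
There is an integer $m_0$, depending only on $d$, such that the following holds for $m\ge m_0$. Let $g=P+u$, where $P\in\cP_N$, $u\in C^2(\mathcal X)$, $|u|\le U$ and $\|\nabla^2u\|\le UN^2$. Suppose that $|f|\le F$ and $|f-g|\le\eps$ on $X$, for some $\eps\ge0$. Then
\[\E\sum_{t=1}^n\Big(\max_Xg-\eps-f(x_t)\Big)_+\le C\Big(\sqrt{n(mN)^d}+\frac{n(\eps+U)}{m^2}\Big),\]
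where $C$ depends only on $d$, $\sigma$ and $F$. In particular, the regret on $X$ is at most $2n\eps$ plus the right side.
\end{theorem}
The proof is in Appendix~\ref{app:oracle}. The algorithm is not given $\eps$ or $U$, and the bound does not depend on the size or shape of $X$. We can now prove the main result.

\begin{theorem}[Minimax Regret for Isotropic Kernels]
\label{thm:kernel}
Under Assumption~\ref{ass:main}, for all $n\ge1$ and $\eps\in[0,1]$,
\[2n\eps+c\,\Psi_n(\eps)\le\cR_n^*(\mathcal H_k(B),\eps)\le2n\eps+C\,\Psi_n(\eps).\]
The upper bound holds for every continuous stationary kernel.
\end{theorem}
\begin{proof}
We have $\psi_\eps(M)\le1+\sqrt{k(0)}$ and $\psi_\eps(M)\ge\psi_0(M)>0$. So the lower bound follows from Propositions~\ref{prop:peaks} and~\ref{prop:lower}.

The ball $\mathcal H_k(B)$ is equicontinuous. Choose a finite $X\subset\mathcal X$ on which each of its members comes within $1/n$ of its maximum over $\mathcal X$. Let $|f-g|\le\eps$ with $g\in\mathcal H_k(B)$, so that $|f|\le B\sqrt{k(0)}+1$. Fix $N\le M$, write $E=E(N,M)$, and decompose $g=P+u+b$ by Proposition~\ref{prop:decomp}. Then
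\[|f-P-u|\le\eps+BE,\qquad\max_{\mathcal X}f\le\max_X(P+u)+\eps+BE+1/n.\]
Apply Theorem~\ref{thm:oracle} with degree $N'$, with $U=B(M/N)^2E$, and with $m=a\lceil M/N\rceil$ for an integer $a\ge m_0$. This gives
\begin{equation}
\label{eq:tradeoff}
\E\cR_n\le2n\eps+C\Big(a^{d/2}\sqrt{nM^d}+nE(N,M)+\frac{n\eps N^2}{a^2M^2}\Big).
\end{equation}
Take $a=m_0$ and minimize over $N$ and $M$.
\end{proof}

\begin{corollary}[Unknown Misspecification]
\label{cor:unknown}
Under Assumption~\ref{ass:main}, for each $\theta\in(0,1]$ there is one algorithm such that, for all $\eps\in[0,1]$ and $f\in\mathcal H_k(B)^\eps$,
\[\E\cR_n\le(2+\theta)\,n\eps+C\theta^{-d/4}\,\Psi_n(0).\]
\end{corollary}
\begin{proof}
In \eqref{eq:tradeoff}, take the pair $(N,M)$ that attains $\Psi_n(0)$, and let $a$ be a sufficiently large constant multiple of $\theta^{-1/2}$, rounded up.
\end{proof}

\begin{theorem}[Specific Regret Bounds]
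\label{thm:rates}
Let $\nu=s-d/p>0$ and $\ell=\log(2+\eps n^{2/(d+4)})$. For all $n\ge1$ and $\eps\in[0,1]$,
\[\cE_n(\mathcal B^s_{p,q}(B),\eps)\asymp
\begin{cases}
n^{\frac{\nu+d}{2\nu+d}},&\nu<2,\\[2pt]
n^{\frac{d+2}{d+4}}\big(\ell^{\,1-1/q}\big)^{\frac d{d+4}},&\nu=2,\\[2pt]
n^{\frac{\nu+d}{2\nu+d}}+n^{\frac{d+2}{d+4}}\big(\eps^{1-2/\nu}\big)^{\frac d{d+4}},&\nu>2.
\end{cases}\]
The kernels in Table~\ref{tab:rates} have the excess regret shown there.
\end{theorem}
The proof is in Appendix~\ref{app:rates}.

\section{Discussion}
\label{sec:discussion}
For the kernels of Assumption~\ref{ass:main}, an optimal learner needs no kernel regression. Apart from the choice of a fine grid, the kernel enters our algorithm only through the two integers $N$ and $m$. This confirms the view of \citep{LJ} up to constant factors and at every level of misspecification. It also gives a hybrid algorithm that is order-optimal for this whole family of kernels.

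The H\"older embedding of \citep{LJ} loses nothing unless $\nu=2$. At $\nu=2$, every dyadic frequency band contributes equally to the curvature of a peak. The H\"older--Zygmund ball can use all the bands at full strength, while the RKHS must divide its norm among them. For fixed $\eps>0$ the RKHS therefore has smaller excess regret, by a factor of order $(\log n)^{d/(2d+8)}$.

The results have limitations. We do not prove a lower bound for isotropic kernels with arbitrary spectra, and Assumption~\ref{ass:main} excludes the Dirichlet kernel. The constants grow quickly with $d$. Balanced designs come from a fixed point theorem, and we make no claim about running time. Finally, attaining $\Psi_n(\eps)$ uses $\eps$ to tune $N$ and $M$. We have not determined the best excess over $2n\eps$ when $\eps$ is unknown.

\appendix

\section{Preliminaries}
We use three published results.

\begin{fact}[MOSS; Theorem 9.1 of \citep{LS}]
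\label{fact:moss}
With $L$ arms and $\sigma^2$-subgaussian noise, the expected regret of MOSS over $T$ rounds is at most $39\sigma\sqrt{LT}$ plus the sum of the gaps.
\end{fact}
If the means lie in $[-F,F]$, the regret is therefore at most $(39\sigma+2F)\sqrt{LT}$. This bound is trivial when $L>T$.

\begin{fact}[Sparsification; Theorem 3.1 of \citep{BSS}]
\label{fact:bss}
Let $\rho$ be a measure with positive masses on a finite set, and let $V$ be a space of real functions on that set. There is a measure $\tilde\rho$ supported on at most $4\dim V$ of the points with $\int v^2d\rho\le\int v^2d\tilde\rho\le9\int v^2d\rho$ for all $v\in V$.
\end{fact}

\begin{fact}[Bernstein and Nikol'skii inequalities \citep{Nik}]
\label{fact:bern}
If $v\in L^p(\R^d)$ has Fourier support in $\{\|\omega\|\le r\}$, then $\|v\|_\infty\le Cr^{d/p}\|v\|_p$. Its derivatives of order $l$ along any unit vectors are bounded by $r^l\|v\|_\infty$.
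\end{fact}

Let $D_m$ be the even polynomial of degree $2m$ defined by
\[D_m(\sin\vartheta)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}=\frac1{2m+1}\sum_{|j|\le m}\cos(2j\vartheta).\]

\begin{lemma}
\label{lem:dirichlet}
Let $m\ge1$. Then $D_m(0)=1$, and $|D_m(s)|\le(2|s|)^{2m}$ for $|s|\ge1$. For $|s|\le1$, with $c$ absolute,
\[|D_m(s)|\le\frac1{(2m+1)|s|},\qquad|D_m(s)|\le1-c\min\{1,m^2s^2\}.\]
\end{lemma}
\begin{proof}
Up to sign, $(2m+1)sD_m(s)$ is the Chebyshev polynomial of degree $2m+1$. Its modulus is at most $1$ on $[-1,1]$ and at most $(2|s|)^{2m+1}$ outside. This proves everything except the last inequality, and it proves that one when $(2m+1)|s|\ge2$. Otherwise $\vartheta=\arcsin s$ satisfies $(2m+1)|\vartheta|<\pi$. Then $D_m(s)>0$, and $1-\cos(2j\vartheta)\ge8j^2s^2/\pi^2$ for $|j|\le m$. Average over $j$.
\end{proof}

\section{Spectral Characterizations}
\label{app:spectrum}

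\subsection{Proof of Proposition~\ref{prop:decomp}}
Let $v$ be a function whose derivatives of order $l$ along unit vectors are bounded by $r^l$, for all $l\ge0$. We first split it on $\mathcal X$ as $v=P+u+b$, with $P$ of degree at most $N'$ and
\begin{equation}
\label{eq:wave}
|b|\le\phi_{N,M}(r),\qquad|u|\le\frac{M^2}{N^2}\phi_{N,M}(r),\qquad\|\nabla^2u\|\le M^2\phi_{N,M}(r).
\end{equation}
If $r>M$, take $b=v$. If $N<r\le M$, take $u=v$. If $r\le N$, let $P$ be the Taylor polynomial of degree $N'$ at the origin, and let $u=v-P$. For $l\ge N'-1\ge4\sqrt dN$ we have
\[\frac{(\sqrt d\,r)^l}{l!}\le\Big(\frac{e\sqrt d\,r}{l}\Big)^l\le\Big(\frac rN\Big)^{N+2}=\frac{M^2}{N^2}\phi_{N,M}(r).\]
Taylor's theorem, applied to $v$ and to its second derivatives, now gives \eqref{eq:wave}.

Apply this to $v=e^{i\omega\cdot x}$ with $r=\|\omega\|$. Integrate against $a\,d\mu$, use Cauchy--Schwarz, and take real parts. \qed

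\subsection{Proof of Proposition~\ref{prop:peaks}}
A multiple of a peak by a factor in $(0,1]$ is again a peak, so we may take $B=1$. By the layer cake formula, $\mu=\int U_R\,d\pi(R)$. Here $\pi$ is a finite measure on $(0,\infty)$, and $U_R$ is the uniform probability measure on the ball of radius $R$. Put
\[\bar E(N,M)^2=\int\phi_{N,M}(R)^2d\pi(R),\qquad\bar e(N)=\bar E(N,N).\]
Since $\phi_{N,M}$ is nondecreasing, $\bar E\ge E$. The sequence $\bar e$ is positive and nonincreasing.

Let $\|\cdot\|_R$ be the RKHS norm for the spectral measure $U_R$. Then
\begin{equation}
\label{eq:mix}
\Big\|\int b(R)\,g_R\,d\pi(R)\Big\|_k^2\le\int b(R)^2\|g_R\|_R^2\,d\pi(R).
\end{equation}
Indeed, if $g_R$ has coefficient $a_R$, the mixture has as its coefficient the conditional mean of $b(R)a_R(\omega)$ given $\omega$. Jensen's inequality gives \eqref{eq:mix}.

Let $\kappa(x)=\int e^{i\omega\cdot x}dU_1(\omega)$. This function is real and square integrable. It tends to $0$ at infinity, has modulus less than $1$ away from the origin, and has a negative definite Hessian at the origin. Hence
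\begin{equation}
\label{eq:kappa}
|\kappa(x)|\le1-c\min\{1,\|x\|^2\},\qquad\|\kappa(R\,\cdot)\|_R=1.
\end{equation}

\paragraph{Step 1: narrow bumps.} We claim that for every integer $L\ge1$ there is $g\in\mathcal H_k(1)$ with $h:=g(0)\ge c\,\bar e(L)$ such that, on $[-1,1]^d$,
\begin{equation}
\label{eq:bump}
|g(x)|\le h\big(1-c\min\{1,L^2\|x\|^2\}\big),\qquad\int_{[-1,1]^d}g^2\le Ch^2L^{-d}.
\end{equation}
The constants in \eqref{eq:bump} depend only on $d$.

Fix $N\ge1$. For $R\ge N$ let $g_R=\kappa(R\,\cdot)$. For $R<N$ let $\alpha=R/((2N+1)\sqrt d)<1$ and
\[g_R(x)=\prod_{i=1}^dD_N\Big(\frac{\sin\alpha x_i}{\alpha}\Big)\frac{\sin\alpha x_i}{\alpha x_i}.\]
For $|t|\le1$ we have $|t|\sin1\le|\sin(\alpha t)/\alpha|\le|t|$. By Lemma~\ref{lem:dirichlet} and \eqref{eq:kappa}, every $g_R$ satisfies \eqref{eq:bump} with $h=1$ and $L=N$.

For $R<N$, each factor of $g_R$ has Fourier support in $[-R/\sqrt d,R/\sqrt d]$. Its squared $L^2(\R)$ norm is at most $(2/\alpha)^{4N}\pi/\alpha$. The ball of radius $R$ has volume at most $(2R)^d$, so Plancherel's theorem gives
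\[\|g_R\|_R^2\le(R/\alpha)^d(2/\alpha)^{4Nd}\le(C'N/R)^{2C'N}\]
for an integer $C'$ depending only on $d$. Put $v_R=\phi_{C'N,C'N}(R)$. Then $\|g_R\|_R\le1/v_R$ for all $R>0$. Define
\[h=\bar e(C'N),\qquad g=h^{-1}\int v_R^2\,g_R\,d\pi(R).\]
By \eqref{eq:mix}, $\|g\|_k\le1$. Since $g/h$ is an average of the $g_R$, it satisfies the same bounds as they do. Take $N=\lfloor L/C'\rfloor$ if $L\ge C'$, and $N=1$ otherwise. This proves the claim.

\paragraph{Step 2: choosing the peak.} Suppose first that $\bar e(M)>\eps$. Then $\psi_\eps(M)\le2\bar e(M)$, and Step 1 with $L=M$ gives a peak of type (i).

Otherwise let $N\le M$ be the least integer with $\bar e(N)\le\eps$. For $R\le N$ we have $\phi_{N,M}(R)=(N/M)^2\phi_{N,N}(R)$. Therefore
\[\psi_\eps(M)\le\frac{2\eps N^2}{M^2}+I,\qquad I^2=\int_{R>N}\min\{1,R/M\}^4d\pi(R).\]
It suffices to find a peak of type (ii) for each of the two terms.

For the first term let $L=\max\{1,N-1\}$. Then $\bar e(L)\ge c\eps$. This follows from the minimality of $N$ if $N>1$, and from $\eps\le1$ if $N=1$. Scale the bump of Step 1 down to height $c'\eps\le\eps$. By \eqref{eq:bump} it is a peak of type (ii) with $\beta\ge c\eps N^2/M^2$.

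For the second term, if $I>0$, let
\[g=I^{-1}\int_{R>N}\min\{1,R/M\}^2\,\kappa(R\,\cdot)\,d\pi(R).\]
Then $\|g\|_k\le1$ by \eqref{eq:mix}. By Cauchy--Schwarz, $|g|\le g(0)\le\pi((N,\infty))^{1/2}\le\bar e(N)\le\eps$. By \eqref{eq:kappa}, $g(0)-g(x)\ge cI$ for $\|x\|\ge1/M$. \qed

\section{Global Designs}
\label{app:design}
For a finite set $S\subset\R^d$, let $H_S(N)$ be the dimension of $\cP_N$ restricted to $S$.

\begin{lemma}
\label{lem:hilbert}
For integers $t\ge1$, we have $H_S(tN)\le t^dH_S(N)$.
\end{lemma}
\begin{proof}
We use standard monomials \citep{CLO}. Order the monomials by degree and then lexicographically. Call a monomial standard if, on $S$, it is not a linear combination of earlier monomials. Then $H_S(N)$ counts the standard monomials of degree at most $N$. Multiplying a relation by a monomial preserves the order, so every divisor of a standard monomial is standard. The map $x^\alpha\mapsto x^{\lfloor\alpha/t\rfloor}$ thus sends standard monomials of degree at most $tN$ to standard monomials of degree at most $N$. It is at most $t^d$-to-one.
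\end{proof}

\begin{lemma}
\label{lem:balance}
Let $A$ be finite and nonempty. For $i=1,\dots,l$, let $a_i,t_i\ge1$ be integers and let $W_i$ be a positive function on $A$. There are a measure $\rho$ with positive masses and a positive function $w$ on $A$ such that:
\begin{itemize}
\item $\rho(A)=H_A(N)$, and the reproducing kernel of $w\cP_N$ in $L^2(\rho)$ equals $1$ on the diagonal;
\item for each $i$, $\max_Av^2\le2l\,t_i^d\int v^2d\rho$ for all $v\in W_iw^{a_i}\cP_{t_iN}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L>0$ be large. For $s\in[0,L]^A$, let $K_s$ be the reproducing kernel of $\cP_N$ restricted to $A$, for the masses $e^{s_y}$. Put
\[w(y)=K_s(y,y)^{-1/2},\qquad\rho_y=e^{s_y}K_s(y,y).\]
These are positive because $\cP_N$ contains the constants. The kernel of $w\cP_N$ in $L^2(\rho)$ is $w(x)w(y)K_s(x,y)$. So the first assertion holds for every $s$.

Let $K^{(i)}$ be the reproducing kernel of $W_iw^{a_i}\cP_{t_iN}$ in $L^2(\rho)$, and put
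\[b_y=\rho_y\sum_{i=1}^lt_i^{-d}K^{(i)}(y,y).\]
It suffices to find $s$ with $b_y\le2l\rho_y$ for all $y$.

For $S\subseteq A$, the sum $\sum_{y\in S}\rho_yK^{(i)}(y,y)$ is the trace of the compression of an orthogonal projection to $S$. That compression has norm at most $1$ and rank at most $H_S(t_iN)$. By Lemma~\ref{lem:hilbert},
\begin{equation}
\label{eq:trace}
\sum_{y\in S}b_y\le l\,H_S(N).
\end{equation}

Both $b$ and $\rho$ are continuous in $s$. Apply Brouwer's theorem to the map that sends $s$ to $s+b-2l\rho$, with each coordinate clipped to $[0,L]$. At a fixed point,
\[s_y<L\ \Longrightarrow\ b_y\le2l\rho_y,\qquad s_y>0\ \Longrightarrow\ b_y\ge2l\rho_y.\]
It remains to rule out $\max_ys_y=L$.

In that case, two consecutive numbers among $0$ and the $s_y$ differ by at least $L/|A|$. Let $S\ne\emptyset$ be the set of points above this gap. Choose a subspace $V\subseteq\cP_N$ that restricts isomorphically onto $\cP_N|_S$. There is a constant $C_{A,N}$ with $\sum_{A\setminus S}v^2\le C_{A,N}\sum_Sv^2$ on $V$. One constant serves for all $S$, because there are finitely many. So for large $L$, every nonzero $v\in V$ satisfies
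\[\sum_{y\notin S}e^{s_y}v(y)^2\le C_{A,N}\,e^{-L/|A|}\sum_{y\in S}e^{s_y}v(y)^2<\sum_{y\in S}e^{s_y}v(y)^2.\]
Summing over an orthonormal basis of $V$ gives $\rho(S)>H_S(N)/2$. Since $s_y>0$ on $S$, we get $\sum_{y\in S}b_y\ge2l\rho(S)>lH_S(N)$. This contradicts \eqref{eq:trace}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}
Let $\varrho=\cos(\pi/12)$. Choose an integer $t\ge2$, depending only on $d$, with $6t^d\varrho^{2t-2}\le\frac12$. Apply Lemma~\ref{lem:balance} to the three spaces $w\cP_{2N}$, $w^2\cP_{2N}$ and $w^t\cP_{tN}$. This gives (c) and the bound on $K(x,x)$. Part (a) follows from $G(x,x)=1$ and the reproducing property.

For $P\in\cP_N$, the function $G(x,\cdot)P$ lies in $w\cP_{2N}$ and equals $P(x)$ at $x$. Reproducing it with $K$ gives the identity in (b). By Cauchy--Schwarz, $\int|K(x,y)G(x,y)|\,d\rho(y)\le K(x,x)^{1/2}$.

For (d), note that $\arccos|G(x,y)|$ is the angle between the lines spanned by the unit vectors $G(x,\cdot)$ and $G(y,\cdot)$. It is therefore a pseudometric on $A$. Let $O_x$ be the open ball of radius $\pi/12$ around $x$. Since $G(x,\cdot)^t\in w^t\cP_{tN}$,
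\[1\le6t^d\int G(x,y)^{2t}d\rho(y)\le6t^d\big(\rho(O_x)+\varrho^{2t-2}\big).\]
Hence $\rho(O_x)\ge1/(12t^d)$. A maximal set of points at mutual distance at least $\pi/6$ thus has at most $12t^d\rho(A)$ elements. Assign each point of $A$ to a nearest element of this set. The resulting cells have diameter at most $\pi/3$. \qed

\subsection{Proof of Proposition~\ref{prop:norming}}
Apply Lemma~\ref{lem:balance} with degree $L$ and the single space $Ww\cP_{2L}$. Let $G$ be the kernel of $w\cP_L$. Apply Fact~\ref{fact:bss} to $V=Ww\cP_{2L}+w\cP_L$, and let $\cN$ be the support of $\tilde\rho$. It has at most $CL^d$ points. For $Q\in W\cP_L$ and $x\in A$,
\[Q(x)^2\le2^{d+1}\int Q^2G(x,\cdot)^2d\rho\le2^{d+1}\max_{\cN}Q^2\int G(x,\cdot)^2d\tilde\rho\le9\cdot2^{d+1}\max_{\cN}Q^2.\]
\qed

\section{Local Smoothness}
\label{app:local}

\subsection{Proof of Proposition~\ref{prop:local}}
We may assume $\Lambda>0$, by letting it decrease to $0$ afterwards. Write $r=\|y-x^*\|$, and define the polynomials
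\begin{align*}
\Delta(y)&=P(x^*)-P(y)-\nabla u(x^*)\cdot(y-x^*)+\tfrac12UN^2r^2,\\
H(y)&=D_N(r/\sqrt d)^2.
\end{align*}
Their degrees are at most $2N$ and $4N$. We have $\Delta(x^*)=0$ and $H(x^*)=1$. By Taylor's theorem, on $A$,
\[0\le g(x^*)-g\le\Delta\le g(x^*)-g+UN^2r^2.\]
By Lemma~\ref{lem:dirichlet}, $0\le H\le1$ and $HN^2r^2\le d$ on $A$. Hence $|G_*|H\Delta\le\Lambda+dU$.

Put $\Lambda'=8C_1(\Lambda+dU)$ and
\[Q=(G_*H)^m\,D_m\big(\sqrt{\Delta/\Lambda'}\big).\]
Since $D_m$ is even, $Q\in w^m\cP_{7mN}$. Since $Q(x^*)=1$, some point $y$ of the norming set has $|Q(y)|\ge1/C_1$.

If $\Delta(y)\ge\Lambda'$, Lemma~\ref{lem:dirichlet} would give
\[|Q(y)|\le\big(4|G_*(y)|H(y)\Delta(y)/\Lambda'\big)^m\le(2C_1)^{-m}<1/C_1.\]
So $\Delta(y)<\Lambda'$. The same lemma then gives $(2m+1)\sqrt{\Delta(y)/\Lambda'}\le C_1$. Therefore $g(x^*)-g(y)\le\Delta(y)\le C_1^2\Lambda'/m^2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
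Choose $M_0$ with $C_0M_0^{-d}\le1/16$. Fix $M\ge M_0$ and put $v=C_0M^{-d}$. Scale the given peak $g$ down, if necessary, so that
\[nv\beta^2\le\sigma^2/16\qquad\text{and}\qquad\beta\ge c\min\{\psi_\eps(M),\sqrt{M^d/n}\}.\]
For type (i) put $s=g$. For type (ii) put $s=(g-g(0)+\beta)_+$. In both cases put $a=g(0)-\beta-\eps$. On $[-1,1]^d$ we then have
\[|s|\le s(0)=\beta,\qquad\int_{[-1,1]^d}s^2\le v\beta^2,\qquad|a+s-g|\le\eps.\]
For type (ii), the last inequality follows from $a+s=\max\{g,g(0)-\beta\}-\eps$ and $g(0)-g\le2\eps$. In both cases $a+s=g-\eps$ near the origin.

Let $Z$ be uniform on $\mathcal X$, and fix an algorithm. Let $\mathbb P_1$ be the joint law of $Z$ and the history when the reward is $a+s(\cdot-Z)$. Let $\mathbb P_0$ be the law when the reward is the constant $a$. Under $\mathbb P_0$ the actions are independent of $Z$. Hence $S=\sum_ts(x_t-Z)$ satisfies $\E_0S\le n\beta\sqrt v\le n\beta/4$, and
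\[\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac1{2\sigma^2}\E_0\sum_ts(x_t-Z)^2\le\frac{nv\beta^2}{2\sigma^2}\le\frac1{32}.\]
By Pinsker's inequality the total variation distance is at most $1/8$. Since $|S|\le n\beta$, we get $\E_1S\le n\beta/2$.

Now add a spike of width $\delta$:
\[f_Z(x)=a+s(x-Z)+2\eps\,(1-\|x-Z\|/\delta)_+.\]
For small $\delta$ this function is within $\eps$ of $g(\cdot-Z)$, so it lies in $\cF^\eps$. Its maximum is $a+\beta+2\eps$.

The event that some $x_t$ equals $Z$ is null under $\mathbb P_0$. It is also null under $\mathbb P_1$, because $\mathbb P_1\ll\mathbb P_0$. So the probability that some action comes within $\delta$ of $Z$ tends to $0$ with $\delta$. The runs with and without the spike can be coupled to agree until that happens. Letting $\delta\to0$, the worst-case regret is at least
\[n(\beta+2\eps)-\E_1S\ge2n\eps+n\beta/2.\]
We have shown that
\begin{equation}
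\label{eq:minform}
\cE_n(\cF,\eps)\ge c\min\{n\psi_\eps(M),\sqrt{nM^d}\}\qquad\text{for all }M\ge M_0.
\end{equation}

Let $M_1$ be the least $M\ge M_0$ with $n\psi_\eps(M)\le\sqrt{nM^d}$. The minimum in the proposition is at most $2\sqrt{nM_1^d}$. If $M_1>M_0$, apply \eqref{eq:minform} with $M=M_1-1$. If $M_1=M_0$, apply it with $M=M_0$ and use $\inf_\eps\psi_\eps(M_0)>0$. \qed

\section{Regret Bounds}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}
Constants in this proof depend only on $d,\sigma,F$. Let $x^*$ maximize $g$ on $X$, and put
\[g^*=g(x^*),\qquad\eps'=\eps+U,\qquad\delta_j=\tau_j/m^2,\qquad r(x)=(g^*-\eps-f(x))_+.\]
We call $r(x)$ the shortfall of $x$. It satisfies $r(x)\le g^*-g(x)$ and $r(x)\le2F$. Since $r\ge0$, it suffices to bound the total shortfall of the complete schedule.

The definitions give $\tau_0>\frac12$ and $\sqrt{(mN)^d/n_j}\le\delta_j$. If $J\ge1$, then $\tau_j\le1$ and
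\[n/\Gamma_j^2=m^{d+4}N^d\Gamma_j/\tau_j^2\ge1.\]
Hence $n_j\le2n/\Gamma_j^2$ for all $j$, and $N^d\le T_j\le2n_j/m^2$ for $j\ge1$. Summing geometric series,
\begin{equation}
\label{eq:sums}
\sum_jn_j\le Cn,\qquad\sum_jn_j\delta_j\le Cn\delta_J=C\sqrt{n(mN)^d},\qquad\sum_j\frac{\delta_j}{\Gamma_j^2}\le C\delta_J.
\end{equation}

Let $\mathcal Y_j$ be the set of arms given to MOSS in phase $j$. It has at most $C(mN)^d$ elements. The shortfall is a nonincreasing $1$-Lipschitz function of the reward, so Fact~\ref{fact:moss} gives
\begin{equation}
\label{eq:moss}
\E\big[r(z_j)\mid\text{history before this run of MOSS}\big]\le\min_{\mathcal Y_j}r+C\delta_j.
\end{equation}
For $j\ge1$ the right side is at most $r(z_{j-1})+C\delta_j$.

Let $\cG_j$ be the event that $x^*\in A_i$ for all $1\le i\le j$. The event $\cG_{j+1}$ is determined before MOSS runs in phase $j$.

\paragraph{Step 1: the estimation error.} Condition on the history before phase $j\ge1$, and suppose that $\cG_j$ holds. Write $z=z_{j-1}$, $T=T_j$ and $G_*=G(x^*,\cdot)$. The mean of a probe is the polynomial $P-f(z)$ plus a function bounded by $\eps'$. By Proposition~\ref{prop:design}(b),
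\[|\E\hat h(x)-(g(x)-f(z))|\le C\eps'.\]
Define the $L^2(\rho)$-valued random variables
\[V_t(x)=\rho(A_j)Y_t\,G(x,x_t)\,K(\cdot,x_t),\qquad \bar V(x)=\frac1T\sum_{t=1}^T\big(V_t(x)-\E V_t(x)\big).\]
Then $\hat h(x)-\E\hat h(x)=\langle K(\cdot,x),\bar V(x)\rangle$, which has modulus at most $C\|\bar V(x)\|$.

Parts (a) and (b) of Proposition~\ref{prop:design} give $\E\|V_t(x)\|^2\le CN^d$ and $\E\|V_t(x)\|^4\le CN^{3d}$. Independent centered copies $V_1',\dots,V_T'$ of a vector $V'$ satisfy $\E\|\sum_tV_t'\|^4\le T\,\E\|V'\|^4+3T^2(\E\|V'\|^2)^2$. Since $T\ge N^d$, it follows that $\E\|\bar V(x)\|^4\le CN^{2d}/T^2$.

Put $\xi_j=\max_{x\in A_j}|G_*(x)|\,\|\bar V(x)\|$. In an orthonormal basis, each coordinate of $x\mapsto G_*(x)\bar V(x)$ lies in $w^2\cP_{2N}$. Part (c) therefore gives
\[\xi_j^2\le C\int\|\bar V(x)\|^2G_*(x)^2d\rho(x).\]
The measure $G_*^2\,d\rho$ is a probability measure. By Jensen's inequality,
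\begin{equation}
\label{eq:xi}
\E\xi_j^4\le CN^{2d}/T^2\le C\tau_j^4/\Gamma_j^2.
\end{equation}
We have also shown that, for some $C_2\ge1$ and all $x\in A_j$,
\begin{equation}
\label{eq:window}
|G_*(x)|\,\big|\hat h(x)-(g(x)-f(z))\big|\le C_2(\eps'+\xi_j).
\end{equation}

\paragraph{Step 2: the maximizer usually survives.} Call a phase $j\ge1$ \emph{reliable} if $\tau_j\ge6C_2\eps'$. The reliable phases form an initial segment. We claim that in a reliable phase, on $\cG_j$,
\begin{equation}
\label{eq:survive}
\mathbb P(\cG_{j+1}\text{ fails}\mid\text{history before phase }j)\le C/\Gamma_j^2.
\end{equation}
By \eqref{eq:xi}, we have $\xi_j\le\tau_j/(6C_2)$ except with probability $C/\Gamma_j^2$. In that case the right side of \eqref{eq:window} is at most $\tau_j/3$. Since $f(z)\le g^*+\eps$, we get $\hat h(x^*)\ge-\eps-\tau_j/3\ge-\tau_j$. So $x^*\in A_j'$.

Every $x\in A_j'$ in the cell of $x^*$ has $|G_*(x)|\ge\frac12$. For such $x$,
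\[f(z)-f(x)\le\eps+\tau_j+2\tau_j/3\le2\tau_j.\]
So each increment of this cell's score has conditional mean at most $-\tau_j$, with $2\sigma^2$-subgaussian noise. It follows that $\exp(\tau_j\cdot\text{score}/\sigma^2)$ is a supermartingale. By Ville's maximal inequality, the cell is deleted with probability at most $e^{-\Gamma_j/\sigma^2}\le C/\Gamma_j^2$. This proves \eqref{eq:survive}.

\paragraph{Step 3: the incumbents.} Put $e_j=\E[r(z_j)\mathbf 1_{\cG_{j+1}}]$. Apply Proposition~\ref{prop:local} on $X$ with $w=G_*=1$ and $\Lambda=2F+2\eps$. Together with \eqref{eq:moss} and $\tau_0>\frac12$, this gives
\[e_0\le C(\tau_0+\eps')/m^2.\]

Let $j$ be reliable, and suppose that $\cG_{j+1}$ holds. Then $x^*=z_{j-1}$ or $x^*\in A_j'$. In the first case $\min_{\mathcal Y_j}r=0$. In the second case, \eqref{eq:window} and $g^*-f(z)\le r(z)+\eps$ give
\[|G_*|\,(g^*-g)\le r(z_{j-1})+C(\tau_j+\xi_j)\quad\text{on }A_j'.\]
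Proposition~\ref{prop:local}, \eqref{eq:moss} and \eqref{eq:xi} now give
\[e_j\le C'm^{-2}e_{j-1}+C\delta_j,\]
where $C'$ depends only on $d$. Choose $m_0$ with $C'm_0^{-2}\le\frac14$. Since $\delta_{j-1}=2\delta_j$, induction shows that $e_{j-1},e_j\le C\delta_j$ for every reliable $j$.

Now fix $0\le i\le J$. Let $l$ be the last reliable phase not exceeding $i$, or $0$ if there is none. If $l<i$, then phase $l+1$ is not reliable. So in all cases $\tau_l\le\tau_i+12C_2\eps'$. Iterating \eqref{eq:moss},
\[\E[r(z_i)\mathbf 1_{\cG_{l+1}}]\le e_l+C\sum_{j>l}\delta_j\le C(\tau_i+\eps')/m^2.\]
For $1\le j\le l$, iterating \eqref{eq:moss} and then using \eqref{eq:survive},
\[\E[r(z_i)\mathbf 1_{\cG_j\setminus\cG_{j+1}}]\le\E\big[(r(z_{j-1})+C\delta_j)\mathbf 1_{\cG_j\setminus\cG_{j+1}}\big]\le\frac{C(e_{j-1}+\delta_j)}{\Gamma_j^2}\le\frac{C\delta_j}{\Gamma_j^2}.\]
These events partition the sample space, because $\cG_1$ always holds. By \eqref{eq:sums},
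\begin{equation}
\label{eq:incumbent}
\E\,r(z_i)\le C(\tau_i+\eps')/m^2\qquad(0\le i\le J).
\end{equation}

\paragraph{Step 4: the probes.} This step does not assume $\cG_j$. Let $x_t,Y_t$ now denote the points and outcomes in the pruning step of phase $j$, and let $L\le CN^d$ be the number of cells. The final score of a cell is at most $\Gamma_j/\tau_j$ plus the modulus of the last outcome charged to it. Summing over cells and using Cauchy--Schwarz,
\[\sum_{t:\,x_t\ne z}(-Y_t-3\tau_j)\le\frac{L\Gamma_j}{\tau_j}+\Big(L\sum_tY_t^2\Big)^{1/2}.\]
Taking expectations gives
\[\E\sum_t\big(f(z)-f(x_t)\big)\le3\tau_jT_j+\frac{CN^d\Gamma_j}{\tau_j}+C\sqrt{N^dT_j}\le C\tau_jT_j.\]
For every $x\in X$ we have $r(x)\le g^*+\eps-f(x)\le r(z)+2\eps+f(z)-f(x)$. With \eqref{eq:incumbent}, this yields
\[\frac1{T_j}\,\E\sum_tr(x_t)\le C(\tau_j+\eps').\]

The set $A_{j+1}$ is chosen uniformly from the list $S_1,\dots,S_{T_j}$. So the left side is also the expected shortfall of each point drawn in the estimation step of phase $j+1$. In the estimation step of phase $1$, each shortfall is at most $2F\le8F\tau_1$. The plays of the incumbent are covered by \eqref{eq:incumbent}. Hence all probes in phase $j$ together have expected shortfall at most
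\[CT_j(\tau_j+\eps')\le Cn_j(\tau_j+\eps')/m^2.\]

\paragraph{Step 5: conclusion.} The run of MOSS in phase $j$ has expected total shortfall $n_j\E\,r(z_j)$, which satisfies the same bound by \eqref{eq:incumbent}. Summing over $j$ with \eqref{eq:sums} proves the inequality of the theorem. The statement about regret follows from $\max_Xf\le g^*+\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}
We use the elementary estimate
\begin{equation}
\label{eq:opt}
\min_{M\ge1}\big\{\sqrt{nM^d}+nLM^{-a}\big\}\asymp\sqrt n+n^{\frac{a+d}{2a+d}}L^{\frac d{2a+d}}\qquad(a>0,\ L\ge0).
\end{equation}
If the second term is a sum of two nonincreasing functions of $M$, the minimum is comparable to the sum of the two separate minima. To see this, take the larger of the two minimizers.

\paragraph{Besov balls.} Put
\[\tilde\psi_\eps(M)=\begin{cases}M^{-\nu},&\nu<2,\\M^{-2}\log^{1-1/q}(2+\eps M^2),&\nu=2,\\M^{-\nu}+\eps^{1-2/\nu}M^{-2},&\nu>2.\end{cases}\]
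We show that the excess is comparable to $\min_M\{\sqrt{nM^d}+n\tilde\psi_\eps(M)\}$.

For the upper bound, let $g=\sum_jg_j$ lie in the ball. By Fact~\ref{fact:bern}, the sequence $2^{j\nu}\|g_j\|_\infty$ is bounded in $\ell^q$, and the ball is bounded and equicontinuous. Apply \eqref{eq:wave} to each $g_j/\|g_j\|_\infty$ with $r=2^j$, and use H\"older's inequality. This gives Proposition~\ref{prop:decomp} with $E(N,M)$ replaced by
\[C\big\|\big(2^{-j\nu}\phi_{N,M}(2^j)\big)_j\big\|_{\ell^{q'}}\le C
\begin{cases}M^{-\nu},&\nu<2,\\M^{-2}\log^{1-1/q}(2M/N),&\nu=2,\\N^{2-\nu}M^{-2},&\nu>2,\end{cases}\]
where $1/q+1/q'=1$. To obtain the inequality, split the sum at $2^j=N$ and $2^j=M$. For $\nu\ge2$, the terms with $2^j\le N$ form a geometric series dominated by its last term when $N\ge\nu$, and they are bounded in number otherwise.

Take $N=1$ if $\nu<2$, and $N=\min\{M,\lceil\eps^{-1/\nu}\rceil\}$ otherwise. Then $\eps N^2/M^2$ plus the displayed bound is at most $C\tilde\psi_\eps(M)$. The argument that led to \eqref{eq:tradeoff} gives the upper bound.

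For the lower bound, let $\chi(x)=\kappa(x/2)^2$ and $\chi_j=2^{-j\nu}\chi(2^j\,\cdot)$. The function $\chi$ lies in $L^1\cap L^\infty$ and has Fourier support in the unit ball. It satisfies $0\le\chi(x)\le1-c\min\{1,\|x\|^2\}$ and $\chi(0)=1$. Also $2^{js}\|\chi_j\|_p=\|\chi\|_p$. So a fixed small multiple of each function below lies in the Besov ball.
\begin{itemize}
\item If $M\le2^j<2M$, then $\chi_j$ is a peak of type (i) with $\beta\ge cM^{-\nu}$. This suffices when $\nu<2$, and also when $\eps\le(M/4)^{-\nu}$.
\item Let $\nu>2$ and $\eps>(M/4)^{-\nu}$. Take the least $j\ge0$ with $2^{-j\nu}\le\eps$. Then $\chi_j$ is a peak of type (ii) with $\beta\ge c\,\eps^{1-2/\nu}M^{-2}$.
\item Let $\nu=2$ and $\eps>16M^{-2}$. Put $I=\{j:2\eps^{-1/2}\le2^j\le M\}$, so that $|I|\asymp\log(2+\eps M^2)$. The function $|I|^{-1/q}\sum_{j\in I}\chi_j$ has height at most $\eps$. Each $\chi_j$ drops by at least $cM^{-2}$ from the origin to any $x$ with $\|x\|\ge1/M$. So this is a peak of type (ii) with $\beta\ge c|I|^{1-1/q}M^{-2}$.
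\end{itemize}
Proposition~\ref{prop:lower} gives the lower bound.

For $\nu\ne2$, the stated rates follow from \eqref{eq:opt}. For $\nu=2$, put $M_1=n^{1/(d+4)}$ and $L=\ell^{1-1/q}$. The choice $M=\lceil M_1L^{2/(d+4)}\rceil$ has $\log(2+\eps M^2)\le C\ell$, which gives the upper bound. For $M\ge M_1$ we have $\tilde\psi_\eps(M)\ge LM^{-2}$, so \eqref{eq:opt} applies. For $M<M_1$ we have $\tilde\psi_\eps(M)\ge cLM_1^{-2}$. These two cases give the lower bound.

\paragraph{Kernels with polynomial decay.} The RKHSs of the Mat\'ern, $\gamma$-exponential and piecewise-polynomial kernels are norm-equivalent to $\mathcal B^{\nu+d/2}_{2,2}$, with the values of $\nu$ and the restrictions given under Table~\ref{tab:rates} \citep[Propositions 1 and 4]{LJ}. Their rates are the case $p=q=2$. The H\"older--Zygmund rates are the case $p=q=\infty$.

\paragraph{Analytic kernels.} Put $a(N)=N\log(2N)$ for $k_{\rm SE}$ and $a(N)=N$ for $k_{\rm RQ}$. In both cases,
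\begin{equation}
\label{eq:analytic}
c\,e^{-Ca(N)}\le M^2E(N,M)\le C\,e^{-c\,a(N)}.
\end{equation}
For $k_{\rm SE}$ the measure $\mu$ is Gaussian, so
\[M^4E(N,M)^2\le N^{-2N}\int\|\omega\|^{2N+4}d\mu\le N^{-2N}(CN)^{N+2}.\]
The lower bound follows from $M^2\phi_{N,M}(r)\ge N^{-N}$ for $r\ge1$. For $k_{\rm RQ}$ the measure $\mu$ is a mixture of Gaussians with Gamma-distributed variance, so $ce^{-Cr}\le\mu(\|\omega\|>r)\le Ce^{-cr}$. Splitting the integral at $\|\omega\|=N/2$ gives the upper bound in \eqref{eq:analytic}. Restricting it to $\|\omega\|>N$ gives the lower bound.

Since $a(\lambda(\eps))\asymp\log(e/\eps)$, we obtain
\[c\big(\eps\lambda(\eps)^2+e^{-Ca(M)}\big)\le M^2\psi_\eps(M)\le C\big(\eps\lambda(\eps)^2+e^{-c\,a(M)}\big).\]
For the upper bound here, take $N=\min\{M,\lceil C\lambda(\eps)\rceil\}$. For the lower bound, either $N\ge c\lambda(\eps)$, or $e^{-Ca(N)}\ge c\sqrt\eps\ge c'\eps\lambda(\eps)^2$. In addition, $e^{-Ca(N)}\ge e^{-Ca(M)}$ always.

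The exponential term contributes $\Theta(\sqrt{n\lambda(1/n)^d})$ to $\Psi_n(\eps)$. By \eqref{eq:opt}, the other term contributes $\Theta\big(\sqrt n+n^{(d+2)/(d+4)}(\eps\lambda(\eps)^2)^{d/(d+4)}\big)$. Theorem~\ref{thm:kernel} completes the proof. \qed

\end{document}
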